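# Optimal Rates of Payoff-Based Learning in Nonconvex and Merely Variationally Stable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from noisy cost values in games with $N$ players, $d$-dimensional actions and Lipschitz costs. Suppose an equilibrium remains strongly variationally stable when each cost is rescaled by a factor near one. Then independent players learn it with mean squared error $\tilde O(Nd^{3/2}/\sqrt T)$, without convexity or smoothness. Up to logarithms, this is the minimax rate in $N$, $d$ and $T$ when the costs may vary over time around a fixed equilibrium. If the equilibrium is merely stable, an $\varepsilon$-Nash equilibrium of a convex potential game can be found in $\tilde O(\mathrm{poly}(Nd)/\varepsilon^2)$ plays, whereas $\tilde\Omega(\varepsilon^{-4})$ plays are needed without a potential. Both upper bounds follow from a $\sqrt T$ bound on an approximate linearized regret that holds for arbitrary Lipschitz losses.

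## I. Introduction

In payoff-based learning, a player sees only the cost of the action she has just played. She has to perturb her action to find a direction of improvement. Large perturbations bias her estimate of the gradient, and small ones amplify the noise. Convergence rates are determined by how well these two effects can be balanced.

For smooth, strongly monotone games, the work [2] obtained a mean squared error of order $T^{-1/3}$, later improved to $T^{-1/2}$ [3], [4]. Variational stability [5] is a weaker requirement, which compares each joint action only with the equilibrium. Tatarenko and Kamgarpour [1] showed that the rate $T^{-1/2}$ persists under strong variational stability, provided the game is convex and its pseudo-gradient is twice differentiable. They use smoothness to show that Gaussian perturbations nearly preserve stability. They leave three questions open: lower bounds in terms of the dimension, rates in nonconvex games, and rates for merely stable equilibria.

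Under mere stability, asymptotic convergence of payoff-based methods is known [6]. With exact gradients, smooth problems can be solved in polynomial time [7]. Neither result determines how many noisy plays are needed.

For a single agent with convex losses, smoothness is unnecessary. Methods that adapt the shape of the perturbation have $\sqrt T$ regret [8]–[10], and the bound $d^{3/2}\sqrt T$ was recently reached against an adversary [11]. Star-convex functions can also be minimized in polynomial time [12]. These results do not cover stable games. Stability constrains only a sum over the players, so the losses faced by one player need have no useful shape.

We address the three questions of [1] through the following contributions.

- We give an algorithm whose linearized regret is $\tilde O(d^{3/2}\sqrt T)$ for **arbitrary** bounded Lipschitz losses, once each term is discounted by a fixed fraction of its absolute value (Theorem 1). To our knowledge, no bound of this kind was known without an assumption on the shape of the losses.
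- We deduce the rate $\tilde O(Nd^{3/2}/\sqrt T)$ for independent players in nonconvex, nonsmooth games whose equilibrium is stable with a margin (Theorem 2). We prove a matching lower bound and show that the margin is necessary (Theorem 3).
- For merely stable convex games, we obtain the optimal order $\varepsilon^{-2}$ when the game has a potential (Theorem 4), and show that this order is unattainable in general (Theorem 5).

Section II describes the games and Section III the algorithm. Section IV establishes the minimax rate. Section V treats mere stability, and Section VI concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $O$, $\lesssim$ and $\gtrsim$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of logarithms of the problem parameters. For $h\in\mathbb R$ and $\kappa\in(0,1]$, let
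$$[h]_\kappa=h-\kappa|h|=\min_{|w-1|\le\kappa}wh .$$

## II. Game Setup and Stability Margin

Player $i\in\{1,\dots,N\}$ has an action set $A^i\subset\mathbb R^d$ and a cost $J^i$ on $A=A^1\times\dots\times A^N$. The constants $B,D\ge1$ below are known to the players. They enter our upper bounds only through logarithms.

**Assumption 1.** Each $A^i$ is compact and convex, contains the unit ball, and lies in the ball of radius $D$ about the origin. Each $J^i:A\to[0,1]$ is $B$-Lipschitz.

**Assumption 2.** In round $t$ the players simultaneously choose $\xi_t\in A$, and player $i$ observes $J^i(\xi_t)$ plus noise. Given the past and $\xi_t$, the noise has mean zero and variance at most one.

The partial gradients $M^i=\nabla_{x^i}J^i$ exist almost everywhere. Given $a^*\in A$, set
$$h^i(x)=\langle M^i(x),x^i-a^{*i}\rangle .$$
The point $a^*$ is *merely variationally stable* if $\sum_ih^i\ge0$ almost everywhere. It is *$\nu$-strongly variationally stable* if $\sum_ih^i(x)\ge\nu|x-a^*|^2$ almost everywhere. In both cases $a^*$ is a Nash equilibrium. This follows by integrating $h^i$ along rays from $a^{*i}$ and letting $x^{-i}\to a^{*-i}$.

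These conditions add up quantities measured in different players' units. We ask that stability survive a small change of those units.

**Definition 1.** The point $a^*$ is *$\nu$-stable with margin $\kappa$* if, for almost every $x\in A$,
$$\sum_iw^ih^i(x)\ge\nu|x-a^*|^2\qquad\text{for all }w\in[1-\kappa,1+\kappa]^N .\tag{1}$$
Equivalently, $\sum_i[h^i(x)]_\kappa\ge\nu|x-a^*|^2$.

**Example 1.** Let each cost be the sum of a smooth part and a convex, possibly nonsmooth, function of $x^i$ alone. Suppose the smooth parts have an $\ell$-Lipschitz pseudo-gradient and $a^*$ is $\nu$-strongly stable. The optimality conditions at $a^*$ and the Cauchy–Schwarz inequality give $\sum_i\max(-h^i,0)\le\ell|x-a^*|^2$. Hence
$$\sum_i[h^i]_\kappa\ge\big((1-\kappa)\nu-2\kappa\ell\big)|x-a^*|^2 .$$
So $a^*$ is $\nu/2$-stable with margin $\nu/(2\nu+4\ell)$. In particular, every game considered in [1] has a positive margin.

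**Example 2.** Start from a game satisfying (1). Replace $J^i$ by
$$\phi^i(J^i(x))+\psi^i(|x^i-a^{*i}|,x^{-i}),$$
where $\phi^i$ has slopes in $[1-\kappa/3,1+\kappa/3]$ and $\psi^i$ is Lipschitz and nondecreasing in its first argument. Then (1) holds with margin $\kappa/3$. The new costs are in general neither convex nor smooth.

We also allow *time-varying games*. There the costs $J^i_t$ may depend on everything that happened before round $t$, but they satisfy Assumption 1 and (1) with the same fixed $a^*$.

## III. Payoff-Based Learning Algorithm

Each player runs the procedure on her own, so we drop the index $i$. Her action set $K$ is as in Assumption 1. In round $t$ she faces a $B$-Lipschitz loss $f_t:K\to[0,1]$, chosen before her action $\xi_t$ is drawn. Let $\mathcal F_t$ contain the past and $f_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. She observes $y_t=f_t(\xi_t)+e_t$, where
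$$|\mathbb E[e_t\mid\mathcal F_t,\xi_t]|\le\sqrt{d/T},\qquad \mathbb E[e_t^2\mid\mathcal F_t,\xi_t]\le1 .\tag{2}$$
The small bias allowed here is needed in Section V.

Let $T\ge d$ and $\kappa\in(0,1]$. With a large absolute constant $C_0$, put
$$L=\log\frac{C_0dBDT}{\kappa},\qquad \Lambda=C_0L,\qquad \beta=d\Lambda,\qquad R^2=\frac{48\beta}{\kappa},\qquad \sigma=\frac{\kappa}{R\sqrt\Lambda},$$
$$m=\sqrt{T/d},\qquad \eta=\frac{\sigma}{Rm},\qquad \tau=\frac{\sigma^2}{d^2\Lambda},\qquad \delta=\frac1{BDT}.$$
Until the last line of the proof of Theorem 1, hidden constants do not depend on $C_0$. Thus any $O(dL)$ term is a small fraction of $\beta$. The logarithms of all the parameters are $O(L)$.

### 1) Algorithm iterates

The state is a Gaussian distribution $\mathcal N(\mu,\Sigma)$. For $a\in\mathbb R^d$ define
$$u(a)=\Sigma^{-1/2}(a-\mu),\qquad \Psi(a)=\tfrac12|u(a)|^2+\tfrac12\log\det\Sigma .$$
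Let $E$ be a symmetric matrix with $\|E\|\le1/4$, and let $b$ be a vector. The update $\mathsf U(E,b)$ replaces the state by
$$\mu^+=\mu-\Sigma^{1/2}(I+2E)^{-1}b,\qquad \Sigma^+=\Sigma^{1/2}(I+2E)^{-1}\Sigma^{1/2}.$$
Expanding the square gives, with $u=u(a)$,
$$\Psi^+(a)=\Psi(a)-\big(\operatorname{tr}E-u^\top Eu-\langle b,u\rangle\big)+\zeta,\qquad 0\le\zeta\le2\|E\|_F^2+|b|^2,\tag{3}$$
where $\zeta=\operatorname{tr}E-\frac12\log\det(I+2E)+\frac12b^\top(I+2E)^{-1}b$.

For $z,u,u'\in\mathbb R^d$ define
$$H(z)=zz^\top-I,\qquad g(z)=\big(\sigma^{-1}-\sigma(|z|^2-d-1)\big)z,$$
$$S(z;u,u')=\Big(|z|^2-d-\frac{\langle z,u\rangle}{\sigma}\Big)\big(1+\sigma\langle z,u'\rangle\big)-\sigma\langle z,u'\rangle+\langle u,u'\rangle .$$
The score $S$ is affine in each of $u$ and $u'$, and
$$S(z;u,u)=\operatorname{tr}H(z)-u^\top H(z)u-\langle g(z),u\rangle .\tag{4}$$
For the current state, let $Z=\{z:\mu+\sigma\Sigma^{1/2}z\in K\}$ and $\Delta(z)=\operatorname{dist}(z,Z)$.

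**Algorithm 1.** Each epoch starts from $(\mu,\Sigma)=(0,D^2I)$. Its rounds $t=1,2,\dots$ consist of four steps.

1. *Repair.* While $\gamma(Z)<1/2$, apply $\mathsf U\big(\tau\int\Delta H\,d\gamma,\ \tau\int\Delta g\,d\gamma\big)$. This uses no observations. Denote the resulting state and functions by $\mu_t,\Sigma_t,u_t,\Psi_t$.
2. *Play.* Draw $z_t$ from $\gamma$ conditioned on $Z$, and play $\xi_t=\mu_t+\sigma\Sigma_t^{1/2}z_t$. Let $Y_t$ be $y_t-1$ clipped to $[-m,m]$.
3. *Update.* Apply $\mathsf U\big(\eta Y_tH(z_t),\ \eta Y_tg(z_t)\big)$.
4. *Test.* Define
$$F_t=\{a\in K:\Psi_k(a)\le R^2/4\text{ for }1\le k\le t\},$$
$$Q_t(a,a')=\eta\sum_{k=1}^tY_kS\big(z_k;u_k(a),u_k(a')\big),\qquad Q_{t,j}=Q_t+\tfrac\kappa3Q_j .$$
A *witness* is a point $a\in F_t$ with $Q_{t,j}(a,a')\ge-\beta$ for all $a'\in F_t$ and all $0\le j\le t$. If there is no witness, start a new epoch.

If an update has $\|E\|>1/4$, or a repair takes more than $\Lambda dR^2/\tau$ steps, the player plays uniformly in $K$ from then on. The analysis shows that this has probability at most $e^{-L}$.

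**Remark 1.** The Gaussian update, the focus region $F_t$, and restarts at negative regret come from convex bandits [8]–[11], [15]. The new elements are the score and the test. For fixed $z$ and $\xi=\mu+\sigma\Sigma^{1/2}z$,
$$\mathbb E_{a\sim\mathcal N(\mu,\Sigma)}\big[(1+\sigma\langle z,u(a)\rangle)\,\langle\nabla f(\xi),\xi-a\rangle\big]=0$$
for every $f$. The weight is the linear tilt familiar from stochastic localization [16]. It converts the additive smoothing error of [1, Proposition 1] into a factor close to one, which the margin absorbs. The margin also pays for the restarts.

### 2) Properties of the score and of the states

For $a'\in K$, let $w_{a'}(z)$ be $1+\sigma\langle z,u(a')\rangle$ clipped to $[1-\kappa/3,1+\kappa/3]$. Set
$$v(z)=w_{a'}(z)\big(z-u(a)/\sigma\big),\qquad \bar S(z;a,a')=\langle z,v(z)\rangle-\operatorname{div}v(z).$$
The function $\bar S$ is affine in $a$. It equals $S(z;u(a),u(a'))$ wherever the clipping is inactive.

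**Lemma 1.** Let $f:K\to[0,1]$ be Lipschitz, and draw $z$ and $\xi$ as in Step 2. For all $a,a'\in K$,
$$\mathbb E\big[(f(\xi)-1)\bar S(z;a,a')\big]\ge\mathbb E\big[w_{a'}(z)\langle\nabla f(\xi),\xi-a\rangle\big].$$

*Proof.* Let $p$ be the standard Gaussian density, and let $\phi(z)=f(\mu+\sigma\Sigma^{1/2}z)-1\le0$. Since $\bar Sp=-\operatorname{div}(vp)$, the divergence theorem gives
$$\int_Z\phi\,\bar S\,p=\int_Z\langle\nabla\phi,v\rangle\,p-\int_{\partial Z}\phi\,\langle v,n\rangle\,p ,$$
where $n$ is the outer normal. The convex set $Z$ contains $u(a)/\sigma$, so $\langle v,n\rangle\ge0$. The boundary contribution is therefore nonnegative. Finally, $\langle\nabla\phi,v\rangle=w_{a'}\langle\nabla f(\xi),\xi-a\rangle$. Divide by $\gamma(Z)$. ∎

Let $\mathbf e_0=0$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Call a state *regular* if, for some $a_0\in K$, we have $\Psi\le R^2/3$ at all $d+1$ points $(1-\delta)a_0+\delta\mathbf e_j$.

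**Lemma 2.** A regular state has the following properties.

(a) $\|\Sigma^{-1}\|\le e^{O(L)}$ and $\Psi\ge-O(dL)$. Moreover, $\Psi(a)\le R^2/3$ implies $|u(a)|\le R$.

(b) A repair started from it ends within the allowed number of steps, in a regular state. The repair does not increase $\Psi(a)$ at any $a\in K$ with $\Psi(a)\le R^2/3$.

*Proof.* (a) Let $\rho$ be the largest value of $|u|$ at the $d+1$ points. The diagonal entries of $\Sigma^{-1}$ are at most $(2\rho/\delta)^2$. Hadamard's inequality gives $\frac12\log\det\Sigma\ge-d\log(2\rho/\delta)$, so
$$\rho^2/2-d\log(2\rho/\delta)\le R^2/3 .$$
The left side increases for $\rho\ge R$ and exceeds $R^2/3$ at $\rho=R$. Thus $\rho\le R$, and all three claims follow.

(b) Consider one repair step. Take $a\in K$ with $\Psi(a)\le R^2/3$, and put
$$u=u(a),\qquad \omega=\sigma\langle z,u\rangle,\qquad q=\langle\nabla\Delta(z),z-u/\sigma\rangle .$$
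By (3), (4) and Gaussian integration by parts,
$$\Psi(a)-\Psi^+(a)=\tau\int q\,(1+\omega)\,d\gamma-\zeta .$$
The function $\Delta$ is convex and 1-Lipschitz, and it vanishes at $u/\sigma$. Hence $\Delta\le q\le|z|+R/\sigma$. The variable $\omega$ is centered Gaussian with variance at most $1/\Lambda$. Splitting at $|\omega|=1/2$ gives
$$\int q\,(1+\omega)\,d\gamma\ge\tfrac12\int\Delta\,d\gamma-O(R/\sigma)\,e^{-\Lambda/16}.$$
By Ball's theorem (Appendix B), $\gamma(0<\Delta\le s)\le4d^{1/4}s$. Since $\gamma(\Delta>0)>1/2$, this yields $\int\Delta\,d\gamma\ge d^{-1/4}/64$.

Next, $H$ and $g$ have mean zero, and $\operatorname{Var}\Delta\le1$ by the Gaussian Poincaré inequality. The Cauchy–Schwarz inequality gives $\zeta\lesssim\tau^2d/\sigma^2=\tau/(d\Lambda)$.

So the step lowers $\Psi(a)$ by at least a constant times $\tau d^{-1/4}$. This applies to the $d+1$ points, so the state stays regular. By (a), there can be only $O(R^2d^{1/4}/\tau)$ steps. ∎

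Write $S_t(a,a')=S(z_t;u_t(a),u_t(a'))$. With $\bar S$ computed in the state of round $t$, let
$$p_t(a,a')=\eta\,\mathbb E_t\big[(f_t(\xi_t)-1)\bar S(z_t;a,a')\big].$$

**Lemma 3.** With probability at least $1-e^{-L}$, the following hold over the whole run.

(a) Every update in Step 3 has $\|E\|\le1/4$. The terms $\zeta_t$ of these updates sum to $O(dL)$.

(b) $|\eta Y_tS_t(a,a')|\lesssim dL$ whenever $|u_t(a)|,|u_t(a')|\le R$.

(c) Let $\mathcal I$ be an interval of rounds with regular states. If $a,a'\in K$ satisfy $|u_t(a)|,|u_t(a')|\le R$ throughout $\mathcal I$, then
$$\Big|\sum_{t\in\mathcal I}\big(\eta Y_tS_t(a,a')-p_t(a,a')\big)\Big|\lesssim dL .$$

The proof is in Appendix A.

## IV. Convergence Rate of the Algorithm

**Theorem 1.** Let $f_1,\dots,f_T:K\to[0,1]$ be arbitrary, adaptively chosen $B$-Lipschitz losses, and assume (2). With probability at least $1-e^{-L}$, Algorithm 1 satisfies
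$$\sup_{a\in K}\ \sum_{t=1}^T\mathbb E_t\big[\langle\nabla f_t(\xi_t),\xi_t-a\rangle\big]_\kappa\ \lesssim\ \frac{d^{3/2}L^{5/2}\sqrt T}{\kappa^2}.$$

**Theorem 2.** Let a fixed or time-varying game satisfy Assumptions 1 and 2, and let $a^*$ be $\nu$-stable with margin $\kappa$, where $\nu>0$. Suppose the players run Algorithm 1 independently. Then $\bar\xi_T=\frac1T\sum_t\xi_t$ satisfies
$$\mathbb E|\bar\xi_T-a^*|^2\le\frac1T\sum_{t=1}^T\mathbb E|\xi_t-a^*|^2\lesssim\frac{Nd^{3/2}L^{5/2}}{\nu\kappa^2\sqrt T}.$$

**Theorem 3.** Let $N\ge2$, $0<\nu\le1/8$, $0<\kappa\le1/24$ and $T\ge(d/(\nu\kappa))^{C}$, where $C$ is an absolute constant. Take $B=D=1$ and independent standard Gaussian noise. Consider any procedure, even a centralized one, that plays $T$ rounds and returns an estimate $\hat a$.

(a) There is a time-varying game satisfying (1) in which
$$\mathbb E|\hat a-a^*|^2\gtrsim\frac{Nd^{3/2}}{\nu\kappa\sqrt{T\log T}}.$$

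(b) There is a fixed game satisfying (1) in which
$$\mathbb E|\hat a-a^*|^2\gtrsim\frac{Nd}{\nu\kappa\sqrt T}.$$

### A. Discussion of the rates

*1) Algorithm parameters.* A player needs a lower bound on $\kappa$, but she needs neither $\nu$ nor $N$. All her actions are feasible. If the algorithm is run on blocks of length $2^j$, the mean squared errors of the block averages are summable, so these averages converge to $a^*$ almost surely. Each round involves polynomially many Gaussian integrals of known functions and one convex feasibility problem. We treat these operations as exact.

*2) Comparison with rates for games.* For fixed $\kappa$, Theorems 2 and 3(a) agree up to logarithms. Theorem 3(b) shows that no bound of order $T^{-1/2}$ holds uniformly in the margin. The bound $O(Nd/\sqrt T)$ stated in [1] is smaller by a factor $\sqrt d$ and concerns the last iterate. It requires a fixed convex game, and its constant depends on second derivatives of the pseudo-gradient.

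*3) Comparison with bandit optimization.* Theorem 1 has the dependence on $d$ and $T$ obtained in [11] for convex losses. It uses a different regret and imposes no convexity. Multiplicative slack in the regret was used for finite games in [17], where it multiplies the loss itself.

### B. Proof of the main result

*Proof of Theorem 1.* We work on the event of Lemma 3 and fix an epoch. Define
$$P_t=\sum_{k\le t}p_k,\qquad P_{t,j}=P_t+\tfrac\kappa3P_j,\qquad G_t(a)=\eta\sum_{k\le t}\mathbb E_k\big[\langle\nabla f_k(\xi_k),\xi_k-a\rangle\big]_\kappa .$$
The function $P_{t,j}(\cdot,a')$ is affine. Both $w_{a'}$ and $(1+\kappa/3)w_{a'}$ take values in $[1-\kappa,1+\kappa]$. Lemma 1 and $\eta\le1$ therefore give
$$P_{t,j}(a,a')\ge G_t(a)\ge-4BDT\qquad(a,a'\in K,\ 0\le j\le t).\tag{5}$$

Let $\Psi_0$ belong to the initial state, and set $F_0=K$. We show by induction that, whenever the epoch reaches round $t$, its first $t$ states are regular and
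$$\Psi_k(a)\le\Psi_0(a)-Q_{k-1}(a,a)+\sum_{j<k}\zeta_j\qquad(1\le k\le t,\ a\in F_{k-1}).\tag{6}$$
On $K$ we have $\Psi_0\le\frac12+d\log D\lesssim dL$. So Lemma 2 gives the case $t=1$, and also shows that $F_1=K$. Now assume the claim at time $t$.

*Step 1: points of the focus region.* Lemmas 2(a) and 3(c) give
$$|Q_{t,j}-P_{t,j}|\lesssim dL\quad\text{on }F_t\times F_t .\tag{7}$$
Let $\Psi_t^+$ be the function after the update of round $t$. By (3) and (4),
$$\Psi_t^+(a)=\Psi_t(a)-\eta Y_tS_t(a,a)+\zeta_t .$$
Lemmas 2(a) and 3(a,b) now show that
$$-O(dL)\le\Psi_t^+\le R^2/3\quad\text{on }F_t .\tag{8}$$
Combining the lower bound with (6) yields
$$Q_t(a,a)\le O(dL)\qquad(a\in F_t).\tag{9}$$

*Step 2: points outside the focus region.* Call $a_0\in F_t$ an *anchor at time $t$* if $P_{t,j}(a_0,a')\ge-2\beta$ for all $a'\in F_t$ and $0\le j<t$. We claim that if $a_0$ is an anchor, then
$$G_t\le0\ \text{ on }K\setminus F_t,\qquad (1-\delta)a_0+\delta K\subset F_t .\tag{10}$$

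Take $a\in K\setminus F_t$. Let $a_1=(1-\lambda)a_0+\lambda a$ be the last point of the segment $[a_0,a]$ in the closed convex set $F_t$. Then $\Psi_k(a_1)=R^2/4$ for some $k\le t$. By (6),
$$Q_{k-1}(a_1,a_1)\le-R^2/4+O(dL).$$
Consider the affine function $\pi=P_{t,k-1}(\cdot,a_1)$. From (7) and (9),
$$\pi(a_1)\le-\kappa R^2/12+O(dL)=-4\beta+O(dL)\le-3\beta .$$
Since $\pi(a_0)\ge-2\beta$, we get
$$\lambda\pi(a)=\pi(a_1)-(1-\lambda)\pi(a_0)\le-\beta .$$
By (5), this implies both $G_t(a)\le\pi(a)<0$ and $\lambda\ge\beta/(4BDT)>\delta$. Together with convexity of $F_t$, these prove (10).

*Step 3: the induction step.* Suppose round $t$ has a witness $a_0$. By (7), it is an anchor at time $t$. Then (8) and (10) show that the updated state is regular. By Lemma 2(b), the next repair preserves regularity and does not increase $\Psi$ on $F_t$. This proves the induction claim at time $t+1$.

The witness is also an anchor at time $t+1$. Indeed, $Q_t(a_0,a_0)\ge-\beta$, so (6) gives $\Psi_{t+1}(a_0)\le\beta+O(dL)<R^2/4$. Thus $a_0\in F_{t+1}$. For $a'\in F_{t+1}$ and $j\le t$, Lemma 3(b) and (7) at time $t+1$ give
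$$P_{t+1,j}(a_0,a')\ge Q_{t,j}(a_0,a')-O(dL)\ge-2\beta .$$

*Step 4: summing over epochs.* In every round of an epoch, either $F_t=K$ or an anchor exists. Hence $G_t\le0$ outside $F_t$. On $F_t$, (5), (7) and (9) give $G_t\le O(dL)$.

If the epoch ends with a restart, every $a\in F_t$ has $Q_{t,j}(a,a')<-\beta$ for some $a'\in F_t$ and some $j$. Then (5) and (7) give $G_t(a)\le0$.

So, for every $a\in K$, each completed epoch contributes at most zero, and the last epoch contributes $O(dL)$. The sum in the theorem is therefore at most a constant times
$$\frac{dL}{\eta}=\frac{48\,d^{3/2}L\Lambda^{3/2}\sqrt T}{\kappa^2}.$$
Fixing $C_0$ completes the proof. ∎

*Proof of Theorem 2.* Given the past, the players' draws are independent. We may thus apply Theorem 1 to player $i$ with $f_t=J_t^i(\cdot,\xi_t^{-i})$ and $a=a^{*i}$. The failure event adds at most $2BDTe^{-L}\le2$ to the expectation, so
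$$\mathbb E\sum_t[h_t^i(\xi_t)]_\kappa\lesssim d^{3/2}L^{5/2}\sqrt T/\kappa^2 .$$
The joint action has a conditional density, so (1) holds at $\xi_t$ almost surely. Summing over $i$ gives the second inequality. The first is Jensen's inequality. ∎

### C. Proof of the lower bound

As in [13], information about the equilibrium is confined to a small region. The region is surrounded by a steep wall, in the spirit of [14], [18]. Here the wall couples two players and, in part (a), follows the posterior mean.

*Proof of Theorem 3.* We begin with two players. Given $\rho\in[d^{-1/2},4]$, put
$$\alpha=\frac{d}{14\kappa\rho\sqrt T},\qquad \ell=\sqrt{\frac{\alpha}{2\nu}},$$
and write the two actions as $\ell x$ and $\ell y$.

*Step 1: the games.* Let $|\theta|,|c|\le1$ and $b=\theta-c$. Define symmetric convex bodies in $\mathbb R^d\times\mathbb R^d$ by
$$U_0=\{(p,q):|p|\le\rho,\ |p-q|\le24\kappa\rho\},$$
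$$U=\operatorname{conv}\big(U_0,\ \pm4(b,b),\ \pm48\kappa(b,0),\ \pm48\kappa(0,b)\big).$$
Checking the generators shows that $|p-q|\le96\kappa$ on $U$, and that
$$(p,q)\in U,\quad |k_1|,|k_2|\le3\kappa\quad\Longrightarrow\quad(k_1p,k_2q)\in\tfrac12U .\tag{11}$$
Let $r(x,y)$ and $r_0(x,y)$ be the norms of $(x-c,y-c)$ with unit balls $U$ and $U_0$, respectively. With $\chi(r)=\min\{1,\max\{2-r,0\}\}$, set
$$J^1=\tfrac12+\alpha\big(|x|^2-2\chi(r)\langle\theta,x-y\rangle+800\log\max\{r,1\}\big),$$
$$J^2=\tfrac12+\alpha\big(|y|^2+2\chi(r)\langle\theta,x-y\rangle+800\log\max\{r,1\}\big).$$
In the original actions, these costs have Lipschitz constant at most $4\nu+O(\ell/(\kappa\rho))$. They differ from $1/2$ by at most $2\nu+O\big(\alpha\log(1/(\kappa\rho\ell))\big)$. The condition on $T$ therefore ensures $\ell\le1$ and Assumption 1 with $B=D=1$.

*Step 2: stability of $a^*=\ell(\theta,\theta)$.* Where $r<1$, we have $h^1=2\alpha|x-\theta|^2$ and $h^2=2\alpha|y-\theta|^2$, so (1) holds.

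Where $r>1$, write $D_1=\langle\nabla_xr,x-\theta\rangle$ and $D_2=\langle\nabla_yr,y-\theta\rangle$. Then
$$\frac{h^1}{\alpha}=2\langle x-\chi\theta,x-\theta\rangle+\frac{800}{r}(1-\vartheta)D_1,\qquad \vartheta=\frac{r\chi'(r)\langle\theta,x-y\rangle}{400}.$$
The same formula holds for $h^2$ with $y$, $D_2$ and $1+\vartheta$. Since $|x-y|\le192\kappa$ where $r\le2$, we have $|\vartheta|\le\kappa$. Also,
$$2\langle x-\chi\theta,x-\theta\rangle\ge|x-\theta|^2-1 .$$
For weights $w^i\in[1-\kappa,1+\kappa]$, write $w^i(1\mp\vartheta)=1-k_i$, so that $|k_i|\le3\kappa$. Convexity of $r$, (11) and $r(\theta,\theta)\le1/4$ give
$$\sum_{i=1}^2(1-k_i)D_i\ge r-r\big(\theta+k_1(x-\theta),\,\theta+k_2(y-\theta)\big)\ge r-\tfrac14-\tfrac12\big(r+\tfrac14\big)\ge\frac r8 .$$
Thus the wall contributes at least $100\alpha$, which covers the negative constants. We obtain
$$w^1h^1+w^2h^2\ge(1-\kappa)\alpha\big(|x-\theta|^2+|y-\theta|^2\big).$$
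This implies (1), because $\alpha=2\nu\ell^2$.

*Step 3: an ideal experiment.* Draw $\theta\sim\mathcal N(0,I/(100d))$, and generate the observations with $r_0$ in place of $r$. The center $c=c_t$ may depend on the past. Each observation is then a known affine function of $\theta$ plus standard Gaussian noise. Its coefficient vector has norm at most $96\alpha\kappa\rho$.

The posterior is therefore Gaussian, and the trace of its precision matrix is at most
$$100d^2+2T(96\alpha\kappa\rho)^2\le200d^2 .$$
So the posterior variance is at least $1/(400d)$ in at least $d/2$ orthogonal directions. Anderson's inequality and the Paley–Zygmund inequality give, for every estimator $\hat\theta$,
$$\mathbb P\big(|\hat\theta-\theta|^2\ge1/3200\big)\ge3/16 .\tag{12}$$

*Step 4: comparison with the actual game.* Let $v_1$ and $v_2$ be unit vectors along $x-c$ and $x-y$. Suppose that
$$|\langle v_1,b\rangle|\le\rho/4,\qquad |\langle v_2,b\rangle|\le\rho/4 .\tag{13}$$
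Then the functionals $\langle v_1,p\rangle/\rho$ and $\langle v_2,p-q\rangle/(24\kappa\rho)$ are at most one on $U$. Hence $r\ge r_0$ at $(x,y)$. Since $U_0\subset U$, in fact $r=r_0$ there.

For (b), take $c_t=0$ and $\rho=4$. Then (13) holds whenever $|\theta|\le1$, which has probability at least $0.99$.

For (a), take $\rho^2=\log(400T)/d$. If this exceeds $16$, then (a) follows from (b). Otherwise, let $c_t$ be the posterior mean, computed from the past by the formula of the ideal experiment. In that experiment, $\theta-c_t$ is conditionally centered Gaussian with covariance at most $I/(100d)$. So (13) fails in some round with probability at most $4Te^{-3d\rho^2}\le0.01$. By Doob's inequality, $\max_t|c_t|>1$ has probability at most $0.01$.

In the actual game, replace $\theta$ or $c_t$ by zero if its norm exceeds one. The two experiments then coincide with probability at least $0.97$. By (12), the Bayes risk is at least a constant times
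$$\ell^2=\frac{d}{28\nu\kappa\rho\sqrt T}.$$

For general $N$, use $\lfloor N/2\rfloor$ independent pairs, and give any remaining player the cost $\nu|x^i|^2$. When one pair is considered, the parameters and noise of the others can be included in the procedure's random seed. The Bayes risks therefore add. ∎

## V. Merely Stable Equilibria

A merely stable equilibrium need not be unique, so we measure the error by
$$\operatorname{Gap}(x)=\max_i\Big(J^i(x)-\min_{y^i\in A^i}J^i(y^i,x^{-i})\Big).$$
In this section the game is fixed and *convex*, meaning that each $J^i$ is convex in $x^i$. The players may coordinate their plays and share their observations. A *potential* is a function $\Phi$ such that $J^i-\Phi$ does not depend on $x^i$, for every $i$. It need not be convex.

**Theorem 4.** Let a convex potential game satisfy Assumptions 1 and 2 and have a merely stable equilibrium. For $\varepsilon\in(0,1)$, one can find $\hat x$ with $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$ using $\tilde O((Nd)^6/\varepsilon^2)$ plays in expectation.

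**Theorem 5.** For every small $\varepsilon>0$ there is $d=O(\log(1/\varepsilon))$ with the following property. Consider convex four-player games with a merely stable equilibrium, $B=1$, $D=\sqrt d$ and independent standard Gaussian noise. Any procedure achieving $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$ in all these games needs $\tilde\Omega(\varepsilon^{-4})$ plays in expectation in one of them.

The exponent in Theorem 4 is optimal, since distinguishing the costs $\frac12\pm4\varepsilon x$ on $[-1,1]$ already takes order $\varepsilon^{-2}$ plays. For comparison, the usual analysis of estimated best responses gives order $\varepsilon^{-3}$. It allows order $1/\varepsilon$ improvement steps, each costing order $\varepsilon^{-2}$ plays.

### A. Proof of the upper bound

Applying Theorem 1 to $\Phi$ is not enough, because $\langle\nabla\Phi(x),x-a^*\rangle$ can vanish at points with a large gap. We therefore construct a function whose stability controls the gap.

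Normalize $\Phi(0)=0$. Then $|\Phi|\le N$, and $\Phi$ is $BN$-Lipschitz. Let $\Phi_s(x)$ be the minimum of $\Phi(y)$ over those $y\in A$ that differ from $x$ in at most one player's action and satisfy $|y-x|\le s$. Put
$$s_0=\frac{\varepsilon}{2B},\qquad \ell=\log\frac{2D}{s_0},\qquad V(x)=\frac1\ell\int_{s_0}^{2D}\Phi_s(x)\,\frac{ds}{s}.$$

**Proposition 1.** The function $V$ is $2BN$-Lipschitz, and almost everywhere
$$\langle\nabla V(x),x-a^*\rangle\ge\frac{\max\{\operatorname{Gap}(x)-\varepsilon/2,\ 0\}}{\ell}.$$

*Proof.* A deviation $y^i$ allowed at $x$ becomes allowed at $x'$ after moving it toward $x'^i$ by at most $|x-x'|$. This gives the Lipschitz bound. The same argument shows that $\Phi_s$ is continuous in $s$.

Write $x_\lambda=a^*+\lambda(x-a^*)$ for $0<\lambda<1$. By stability, $\Phi$ is nondecreasing along almost every ray from $a^*$, and hence along every ray by continuity. If $y$ is a unilateral deviation from $x$ of length at most $s/\lambda$, then $y_\lambda$ is a unilateral deviation from $x_\lambda$ of length at most $s$. Moreover, $\Phi(y_\lambda)\le\Phi(y)$. Thus $\Phi_s(x_\lambda)\le\Phi_{s/\lambda}(x)$, and
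$$\ell\big(V(x)-V(x_\lambda)\big)\ge\int_{s_0}^{s_0/\lambda}\Phi_s(x)\frac{ds}s-\int_{2D}^{2D/\lambda}\Phi_s(x)\frac{ds}s .$$
Divide by $\log(1/\lambda)$ and let $\lambda\uparrow1$. This gives
$$\ell\,\langle\nabla V(x),x-a^*\rangle\ge\Phi_{s_0}(x)-\Phi_{2D}(x)\ge0 .$$
Finally, $\Phi_{2D}=\Phi-\operatorname{Gap}$ and $\Phi_{s_0}\ge\Phi-\varepsilon/2$. ∎

*Proof of Theorem 4.* We run Algorithm 1 on a rescaling of $V$ over $A$, for $T$ rounds with $\kappa=1/2$. This requires a nearly unbiased estimate of $V(x)$.

*Step 1: the potential.* We have
$$\Phi(x)=\sum_i\big(J^i(x^1,\dots,x^i,0,\dots,0)-J^i(x^1,\dots,x^{i-1},0,\dots,0)\big).$$
So $2N$ plays give an unbiased estimate $\hat\Phi$ with variance at most $2N$.

*Step 2: the local gap.* The quantity $W=\Phi(x)-\Phi_s(x)\in[0,1]$ is the largest gain available to a player within distance $s$ of her action. Player $i$'s set of such actions contains a ball of radius $s/(2D)$. After translation and rescaling, it satisfies Assumption 1 with $4D$ in place of $D$.

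Run Algorithm 1 with $\kappa=1/2$ on this set for $T'$ rounds, using the convex loss $f=J^i(\cdot,x^{-i})$. At a minimizer $a$,
$$\langle\nabla f(\xi),\xi-a\rangle\ge f(\xi)-f(a)\ge0 .$$
The average observation differs from $\frac1{T'}\sum_t\mathbb E_tf(\xi_t)$ by a martingale average with variance at most $2/T'$. Theorem 1 therefore shows that the average observation estimates $\min f$ with mean squared error $\tilde O(d^3/T')$.

Estimate $J^i(x)$ by repeated play, and maximize the estimated gain over $i$. For each $j\ge1$, this gives an estimate $\hat W_j$ with $\mathbb E(\hat W_j-W)^2\le4^{-j}$ from $\tilde O(N^2d^34^j)$ plays. Set $\hat W_0=0$.

*Step 3: reducing the bias.* We use randomized multilevel estimation [19]. Let $k=\lceil\log_2T\rceil$, and draw $s$ with density $1/(\ell s)$ on $[s_0,2D]$. Select level $j\in\{1,\dots,k\}$ with probability $q_j=4^{-j}/N^2$, and set
$$\hat W=(\hat W_j-\hat W_{j-1})/q_j .$$
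With the remaining probability, set $\hat W=0$. Then
$$|\mathbb E[\hat\Phi-\hat W]-V(x)|\le2^{-k},\qquad \mathbb E\hat W^2\le9kN^2 .$$
The expected number of plays used is $2N+\tilde O(d^3)$.

*Step 4: conclusion.* Let $\Gamma=CN\sqrt k$ with a large constant $C$. The loss $\frac12+V/\Gamma$ takes values in $[0,1]$, and the observation $\frac12+(\hat\Phi-\hat W)/\Gamma$ satisfies (2). Let $\hat x$ be the point $\xi_t$ of a uniformly random round. Theorem 1 in dimension $Nd$ and Proposition 1 give
$$\mathbb E\operatorname{Gap}(\hat x)\le\frac\varepsilon2+\tilde O\Big(\frac{N(Nd)^{3/2}}{\sqrt T}\Big).$$
So $T=\tilde O(N^5d^3/\varepsilon^2)$ suffices. The expected number of plays is $\tilde O(T(N+d^3))$, which is within the stated bound. ∎

### B. Proof of the lower bound

*Proof of Theorem 5.* Let $d=\lceil C_1\log(1/\varepsilon)\rceil$, $\alpha=C_2d\varepsilon$ and $\rho=C_3\alpha$, with large constants $C_1,C_2,C_3$. Players 1 and 2 choose $p$ and $q$ in the unit ball. Players 3 and 4 choose $x$ and $y$ in $[-1,1]^d$.

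An instance consists of a unit vector $\theta$ and a map $\varphi:[-1,1]^d\to[-1,1]^d$ as in Babichenko's theorem (Appendix B). Let $\chi$ be a radial cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Choose it with gradient and Hessian of norm $O(1)$. Put
$$v=p-q,\qquad \psi(v)=\alpha\chi(v/\rho)\langle\theta,v\rangle,\qquad \omega=\min\{1,\max\{2-4\langle\theta,p\rangle,0\}\}.$$
Define
$$J^1=\sqrt{\rho^2+|v|^2}-\psi(v),\qquad J^2=\sqrt{\rho^2+|v|^2}+\psi(v),$$
$$J^3=\frac{\alpha}{2d}|x-\omega y|^2,\qquad J^4=\frac\alpha{2d}|y-\omega\varphi(x)|^2 .$$
When $\omega=1$, the last two costs form the standard imitation game for fixed points; see [20]. We divide all costs by a common absolute constant to ensure Assumption 1, and omit this constant below.

On $|v|\le2\rho$, the square root has Hessian at least a constant times $I/\rho$, whereas $\|\nabla^2\psi\|\lesssim\alpha/\rho$. So the game is convex for small $\varepsilon$.

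For $a^*=(\theta,\theta,0,0)$,
$$h^1+h^2=\frac{|v|^2}{\sqrt{\rho^2+|v|^2}}+\langle\nabla\psi(v),2\theta-p-q\rangle\ge\alpha\big(1-\langle\theta,p\rangle\big).$$
For $|v|\le\rho$, the inequality follows from $\nabla\psi=\alpha\theta$. For $|v|>\rho$, the middle expression is at least $\rho/\sqrt2-O(\alpha)\ge2\alpha$. Next, $h^3+h^4\ge-\alpha\omega^2/2$, and $\omega>0$ implies $\langle\theta,p\rangle<1/2$. Hence $a^*$ is merely stable.

If $\langle\theta,p\rangle\le1/4$, then $\omega=1$ and $\operatorname{Gap}\gtrsim(\alpha/d)|x-\varphi(x)|^2$. For large $C_2$, every point with gap at most $4\varepsilon$ therefore satisfies
$$\langle\theta,p\rangle>1/4\qquad\text{or}\qquad\|x-\varphi(x)\|_\infty\le c_0,\tag{14}$$
where $c_0$ is the constant in Appendix B.

Let $T=\lfloor c\,\alpha^{-4}\rfloor$ with a small constant $c$. Suppose a procedure achieves expected gap at most $\varepsilon$ with at most $T/4$ expected plays on every instance. By Markov's inequality, with probability at least $1/2$ it stops within $T$ plays and its output satisfies (14).

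Draw $\theta$ uniformly from the sphere, and modify the experiment twice. First, replace $\omega$ by one. Nothing changes until a point with $\langle\theta,p\rangle>1/4$ is played. Second, replace $\psi$ by zero. Since $|\psi|\le2\alpha\rho$, the relative entropy between these last two experiments is $O(T\alpha^4)$. Their total variation distance is thus at most $0.05$.

The final experiment does not depend on $\theta$. In it, the probability that some played or returned point has $\langle\theta,p\rangle>1/4$ is at most $(T+1)e^{-d/32}\le0.05$. So, for every $\varphi$, the procedure finds a $c_0$-approximate fixed point with probability at least $0.4$. Each play can be simulated with one evaluation of $\varphi$, and $T\le\varepsilon^{-4}$. For large $C_1$, this contradicts Babichenko's theorem. ∎

## VI. Conclusion

A margin in variational stability can replace both convexity and smoothness in payoff-based learning. For a fixed margin, the minimax rate over time-varying games is $Nd^{3/2}/\sqrt T$ up to logarithms. Under mere stability, the order $\varepsilon^{-2}$ is attainable in convex potential games but not in general convex games.

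Some gaps remain. For a fixed game, the bounds of Theorems 2 and 3 differ by a factor $\sqrt d$. The dependence on the margin lies between $\kappa^{-1}$ and $\kappa^{-2}$. Theorem 4 uses coordination, and its dependence on $N$ and $d$ has not been optimized.

## Appendix

### A. Proof of Lemma 3

Number the rounds of the whole run by $1,\dots,T$. If the player switches to uniform play, set all later increments to zero. The conditional law of $z_t$ is at most $2\gamma$. By (2) and the clipping,
$$|Y_t|\le m,\qquad \mathbb E_t[Y_t^2\mid z_t]\le4,\qquad \big|\mathbb E_t[Y_t\mid z_t]-(f_t(\xi_t)-1)\big|\le5/m .\tag{15}$$
Choose an absolute constant $C$ such that the event $\mathcal A_t=\{|z_t|^2\le CdL\}$ fails with conditional probability at most $e^{-L}/(3T)$.

(a) The variables $Y_t^2/m^2$ lie in $[0,1]$ and have conditional means at most $4d/T$. By Bernstein's inequality, their sum is $O(dL)$ except with probability $e^{-L}/3$. On $\mathcal A_t$,
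$$\|\eta Y_tH(z_t)\|\lesssim\frac{\sigma dL}{R}\le\frac1{C_0},\qquad \zeta_t\lesssim\frac{\eta^2Y_t^2\,dL}{\sigma^2}\le\frac{Y_t^2}{m^2}.$$

(b) On $\mathcal A_t$, the Cauchy–Schwarz inequality and $\sigma R\le1$ give $|S_t(a,a')|\lesssim dL\,R/\sigma$. Also $\eta|Y_t|\le\sigma/R$.

(c) Let $X_t(a,a')=\eta Y_tS_t(a,a')\mathbf 1_{\mathcal A_t}$. Suppose that $|u_t(a)|,|u_t(a')|\le2R$. On $\mathcal A_t$ we have $\big||z_t|^2-d\big|\lesssim R^2$, and the other random factors in each term of $S_t$ are at most two linear forms in $z_t$. Gaussian moment bounds therefore give
$$\mathbb E_t|S_t\mathbf 1_{\mathcal A_t}|^k\le k!\,\big(O(R/\sigma)\big)^k .$$
By (15), it follows that
$$\mathbb E_t|X_t|^k\le k!\,O(1)^k\,d/T\qquad(k\ge2).$$

Fix $(a,a')$ and an interval. Multiply $X_t-\mathbb E_tX_t$ by the predictable indicator that the state is regular and both norms are at most $2R$. Bernstein's inequality bounds the resulting sum by $O(\sqrt{dx}+x)$, except with probability $2e^{-x}$.

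By Lemma 2(a), in regular states the functions $u_t$, $X_t$ and $\mathbb E_tX_t$ are $e^{O(L)}$-Lipschitz on $K$ and $K\times K$, respectively. A net of $K\times K$ with $e^{O(dL)}$ points therefore approximates them within $1/T$. Take $x$ of order $dL$, and apply a union bound over the net and the at most $T^2$ intervals. Except with probability $e^{-L}/3$,
$$\Big|\sum_{t\in\mathcal I}(X_t-\mathbb E_tX_t)\Big|\lesssim dL$$
for all intervals and pairs in the statement.

It remains to compare $\mathbb E_tX_t$ with $p_t$. The variables $S_t\mathbf 1_{\mathcal A_t}$ and $\bar S$ both have conditional $L^2$ norm $O(R/\sigma)$. They agree unless $\mathcal A_t$ fails or $\sigma|\langle z_t,u_t(a')\rangle|\ge\kappa/3$. These events have conditional probability at most $1/T+4e^{-\Lambda/18}\lesssim1/T$. Hence (15) gives
$$|\mathbb E_tX_t-p_t|\lesssim\frac{\eta R}{\sigma}\Big(\frac1m+\frac1{\sqrt T}\Big)\lesssim\frac dT .$$
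Summing over $\mathcal I$, on the event that every $\mathcal A_t$ holds, proves (c). ∎

### B. Quoted results

**Gaussian surface area [21].** Every convex body in $\mathbb R^d$ has Gaussian surface area at most $4d^{1/4}$. By the coarea formula, $\gamma(0<\operatorname{dist}(\cdot,Z)\le s)\le4d^{1/4}s$ for every convex body $Z$ and every $s>0$.

**Bernstein's inequality for martingales [22].** Let $X_1,\dots,X_n$ be martingale differences with $\mathbb E_t|X_t|^k\le\frac12k!\,v\,c^{k-2}$ for all integers $k\ge2$. For every $x>0$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_tX_t\Big|\le\sqrt{2nvx}+2cx .$$

**Query complexity of fixed points [20].** There are absolute constants $\lambda_0,c_0>0$ with the following property. Suppose a randomized algorithm has query access to a map $\varphi:[-1,1]^d\to[-1,1]^d$ that is $\lambda_0$-Lipschitz in the maximum norm. If, for every such map, it finds $x$ with $\|x-\varphi(x)\|_\infty\le c_0$ with probability at least $1/3$, then it makes $2^{\Omega(d)}$ queries in the worst case.
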